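# The Complexity of Dynamic Programming and the Spectrum of the Disturbance

Claude

*Autonomous unpublished manuscript*

We study discounted stochastic control in a fixed dimension, when the model is given by semialgebraic formulas, the state may include a finite mode, and the disturbance is additive with i.i.d. components. The disturbance density is assumed to be efficiently approximable and regular away from finitely many points. For every such density, we bound the time needed to compute the optimal cost in terms of the decay of the characteristic function. In dimension at least two, we prove a corresponding lower bound under an almost-everywhere form of the exponential time hypothesis. Under that hypothesis, and with the range of the drift written in unary, the problem is solvable in polynomial time if and only if the characteristic function is $O(\exp(-|\xi|^\beta))$ for some $\beta>0$. Without any hypothesis, the problem is polynomial for Gaussian, Cauchy, and inverse Gaussian disturbances, and PSPACE-hard in dimension at least two for uniform, Laplace, gamma, and lognormal ones.

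## 1. Introduction

This paper concerns the time needed to solve a stochastic control problem on a continuous state space when the model is written down explicitly. Chow and Tsitsiklis (1989) settled the corresponding question for a Lipschitz model that is accessible only through an oracle. With $n$ state variables, $m$ control variables, and discount factor $\alpha$, accuracy $\varepsilon$ requires on the order of $((1-\alpha)^2\varepsilon)^{-(2n+m)}$ queries in the worst case. Their lower bound is obtained by hiding small perturbations in places that the algorithm has not examined. In most applications, however, the model is a short list of formulas, and there is nowhere to hide anything. One would like to know which explicit models still require a fine discretization, and which can be solved in polynomial time, as finite Markov decision problems can.

We consider systems of the form

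$$x_{t+1}=f(x_t,u_t)+w_t, \tag{1.1}$$

where $f$, the cost, and the control constraints are semialgebraic. They need not be convex or continuous, and the state may also contain a finite mode. The dimension is fixed, $\|f\|_\infty\le R$, and the components of $w_t$ are i.i.d. with a fixed density $\varphi$. Let $\hat\varphi$ be the characteristic function. We define the *bandwidth* of the disturbance by

$$B(k)=\max\bigl(\{1\}\cup\{\xi>0 : |\hat\varphi(\xi)|\ge 2^{-k}\}\bigr),\qquad k>0. \tag{1.2}$$

Let $L$ be the input length, with $R$ in unary and $\alpha,\varepsilon$ in binary, and let $\kappa=\lceil\log_2 (R/((1-\alpha)\varepsilon))\rceil$. For densities that satisfy Assumption 2.1 below, which covers most of the standard families, we prove the following.

(a) The optimal cost can be computed within $\varepsilon$ in time $(L+B(c\kappa))^{c}$, for a constant $c$ that depends on $\varphi$ and the dimension.

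(b) Suppose that $n\ge2$ and that $B$ is not bounded by a polynomial. Under an almost-everywhere form of the exponential time hypothesis, for every $q$ there is some $c>0$ such that time $O(L^qB(c\kappa)^c)$ is not enough.

(c) If $n\ge2$ and $B(k)\ge 2^{k^\beta}$ for some $\beta>0$ and all large $k$, the problem is PSPACE-hard.

The lower bounds hold for piecewise linear data and $\alpha=1/2$. They need no modes if the tails of $\varphi$ decay exponentially. Thus, the bandwidth determines the complexity, up to the values of the constants $c$. The dividing line is not boundedness of the disturbance, analyticity of its density, or infinite differentiability. Some compactly supported densities give polynomial problems, while the infinitely differentiable lognormal density gives a PSPACE-hard one. The line turns out to be the one that defines "supersmooth" errors in statistical deconvolution (Fan, 1991).

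Much of the work that followed Chow and Tsitsiklis (1989) has remained within oracle models, with bounds that are powers of $1/\varepsilon$. Examples are multigrid methods (Chow and Tsitsiklis, 1991), randomized methods (Rust, 1997), and a recent study of the effect of noise on the number of simulator calls (Belomestny, 2026). The closest earlier work concerns systems without control. Braverman *et al.* (2012) compute the invariant measure of a fixed system with Gaussian noise in time polynomial in the number of digits, assuming that certain integrals involving the dynamics can be computed efficiently. For uniform noise, their bound is polynomial in $1/\varepsilon$. Braverman *et al.* (2015) study the memory needed as a function of the noise level. The idea that an analytic disturbance permits high accuracy at low cost is theirs. In a control problem, one must also deal with the minimization, which makes the optimal cost function nonsmooth, and with discount factors close to one. Our main contribution is the converse, which applies to every admissible disturbance that is not supersmooth.

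Section 2 describes the problem and the admissible densities, and computes some bandwidths. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 compares the results with the oracle theory and lists what is left open.

## 2. Problem Definition

Fix a dimension $n$ and a probability density $\varphi$ on $\Re$. A *constant* is a quantity that depends only on $n$ and $\varphi$. The letters $c$ and $C$ denote positive constants whose values may change from one occurrence to the next.

A state is a pair $(i,x)$, where $i$ belongs to a finite set $I$ of *modes* and $x\in\Re^n$. At each state there is a nonempty set of *options*

$$\Gamma(i,x)\subset I\times[-R,R]^n\times[-1,1].$$

We require that for all $i,j$, the set $\Gamma_{ij}=\{(x,z,g):(j,z,g)\in\Gamma(i,x)\}$ be semialgebraic. Let $w$ be a random vector whose components are independent with density $\varphi$, and let $\alpha\in(0,1)$. We define

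$$(AJ)(j,z)=E[J(j,z+w)],\qquad (SW)(i,x)=\inf_{(j,z,g)\in\Gamma(i,x)}[g+\alpha W(j,z)]. \tag{2.1}$$

If $J$ is bounded and Borel measurable, then $AJ$ is continuous in $z$. Each strict sublevel set of $SAJ$ is then a countable union of semialgebraic sets. Thus, $T=SA$ maps the bounded Borel functions into themselves, and it is a contraction of modulus $\alpha$ in the supremum norm. We denote its fixed point by $J^*$. Clearly, $\|J^*\|_\infty\le1/(1-\alpha)$.

### Stochastic Control Interpretation

Choosing the option $(j,z,g)$ costs $g$ and moves the state to $(j,z+w)$. We call $z$ the *drift*. The function $J^*$ is the optimal expected discounted cost. For the system (1.1), the options at $x$ are the pairs formed by $f(x,u)$ and the cost of $u$, as $u$ ranges over the feasible controls. If the control has a fixed dimension, a description of this set is obtained in polynomial time by eliminating $u$. The mode can represent a regime of operation, or the time in a finite horizon problem. Since $\varphi$ is fixed, $R$ measures the range of the drift in units of the disturbance.

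### Assumptions on the Disturbance

*Assumption* 2.1. There exist a finite nonempty set $\Sigma$ of rational numbers and a positive integer $K$ such that $\varphi$ is infinitely differentiable outside $\Sigma$ and the following hold, where $d(w)$ is the distance from $w$ to $\Sigma$.

(a) $\int_{d(w)<h}\varphi+\int_{|w|>1/h}\varphi\le Kh^{1/K}$, for all $h\in(0,1]$.

(b) $\int_{d(w)\ge h}|\varphi^{(j)}|\le (Kj/h)^{Kj}$, for all $h\in(0,1]$ and $j\ge1$.

(c) Given $k$, one can compute in time polynomial in $k$ a piecewise polynomial function $\varphi_k$, with bounded support and rational breakpoints and coefficients, such that $\|\varphi-\varphi_k\|_1\le2^{-k}$.

Apart from the mild condition (a), nothing is required of the form of the singularities at $\Sigma$. By increasing $K$, we can assume that $\Sigma\subset K^{-1}\mathbb Z\cap[-K,K]$.

Let $|t|$ be small and let $h=|t|^{1/(2K)}$. Applying (a) on the set where $d(w)<2h$, and (b) with $j=1$ elsewhere, we obtain

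$$\int|\varphi(w+t)-\varphi(w)|\,dw\le C|t|^c. \tag{2.2}$$

The choice $t=\pi/\xi$ gives $|\hat\varphi(\xi)|\le C|\xi|^{-c}$. Hence, there is a constant $C_0$ such that

$$B(k)\le2^{C_0k},\qquad \forall k\ge1. \tag{2.3}$$

The densities in the following table, with rational parameters, satisfy Assumption 2.1. Part (b) follows from Cauchy's estimates on discs of radius proportional to $\min\{1,d(w)\}$. Part (c) follows from Taylor expansion on a mesh that is graded geometrically toward $\Sigma$ and, for heavy tails, toward infinity.

| Density | $B(k)$ |
|---|---|
| Gaussian, logistic, Cauchy | $O(k)$ |
| Inverse Gaussian, Lévy, $c\exp(-1/(1-w^2))$ on $(-1,1)$ | $O(k^2)$ |
| Lognormal | $2^{\Theta(\sqrt k)}$ |
| Uniform, triangular, Laplace, gamma, beta, Pareto, truncated Gaussian | $2^{\Theta(k)}$ |

The first two rows and the Laplace entry follow from standard formulas and estimates for $\hat\varphi$. For the other entries, we translate $\varphi$ so that its support begins at $0$, and let $w$ be a scalar with this density. The function $\zeta\mapsto E[e^{-\zeta w}]$ is holomorphic and bounded by $1$ in the right half-plane. Seen from the point $\zeta=B(k)$, the set $\{i\xi:|\xi|>B(k)\}$ has harmonic measure $1/2$. The two-constants theorem gives $E[e^{-B(k)w}]\le2^{-k/2}$, and therefore

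$$\Pr(w\le1/B(k))\le e\,2^{-k/2}.$$

This yields the lower estimates of $B$ in the last two rows. The upper estimate in the last row is (2.3). For the lognormal density, rotating the path of integration by $\pi/4$ gives $|\hat\varphi(\xi)|\le CE[e^{-\xi w/\sqrt2}]\le Ce^{-c\log^2\xi}$ for large $\xi$.

### Model of Computation

We use deterministic Turing machines. A *formula* is a Boolean combination of sign conditions on polynomials with rational coefficients, written in dense form. An *instance* consists of:

(a) a formula for each set $\Gamma_{ij}$;

(b) the positive integer $R$, in unary;

(c) rational numbers $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2]$, and a state $(i,x)$ with rational coordinates, in binary.

The problem $\mathcal P_{\varphi,n}$ is to compute $J^*(i,x)$ within $\varepsilon$. We let $L$ be the length of the instance and

$$\kappa=\left\lceil\log_2\frac{R}{(1-\alpha)\varepsilon}\right\rceil=O(L).$$

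We will use the following published results.

*Real algebraic geometry* (Basu *et al.*, 2006, Chapters 2, 5, 13, and 14). If the total number of free and quantified variables is bounded, then quantifiers can be eliminated in polynomial time. In the same time one can list the sign vectors realized by a family of polynomials. A semialgebraic function of one variable has finitely many discontinuities. If a family of polynomials in one variable is closed under differentiation, then each of its sign vectors is realized on a connected set (Thom's lemma).

*Convex minimization* (Grötschel *et al.*, 1988, Theorem 4.3.13). Suppose that a convex function on $\Re^d$ can be evaluated at rational points to any requested accuracy. Given a cube and $\eta>0$, one can find a point whose value is at most $\eta$ above the minimum over the points at depth $\eta$ or more inside the cube. The number of evaluations, the lengths of their arguments, and the remaining work are polynomial in $d$ and in the encoding lengths of the cube and of $\eta$.

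The *exponential time hypothesis* (ETH) states that for some $s_0>0$, no algorithm decides the satisfiability of 3-CNF formulas with $\nu$ clauses in time $O(2^{s_0\nu})$ (Impagliazzo *et al.*, 2001). Its *almost-everywhere* form states that, for some $s_0>0$, an algorithm with this running time can be correct on all formulas with $\nu$ clauses for only finitely many $\nu$.

## 3. Upper Bound

THEOREM 3.1 (upper bound under Assumption 2.1). *For every $n$, there is a constant $c$ such that $\mathcal P_{\varphi,n}$ can be solved in time $O((L+B(c\kappa))^c)$.*

*Proof.* We will replace the transition kernel by a nonnegative kernel of finite rank. Bellman's equation then becomes a finite-dimensional convex program, in the manner of Schweitzer and Seidmann (1985). The objective of this program involves integrals of nonsmooth semialgebraic functions, and we deal with these first.

Lairez *et al.* (2019) compute the volume of a fixed semialgebraic set in time nearly linear in the number of digits. We need a bound that is also polynomial in the description of the set, and so we give a separate argument. It uses the classical principle, going back to Bernstein, that a bounded function with a high derivative of constant sign is well approximated by polynomials. We also use the standard fact that interpolation at $r$ equally spaced points, including the endpoints, has Lebesgue constant at most $2^{r-1}$.

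LEMMA 3.1. *Given $k$, let $r=k+8$. One can compute, in time polynomial in $k$, rational nodes $t_j\in(0,1)$ and weights $\omega_j$ such that*

$$\Bigl|\int_0^1f(t)\,dt-\sum_j\omega_jf(t_j)\Bigr|\le2^{-k}$$

*for every $f\in C^r(0,1)$ such that $|f|\le1$ and $f^{(r)}$ does not change sign.*

*Proof.* Suppose that $[t_0-h,t_0+h]\subset(0,1)$, and let $F(s)=f(t_0+hs)$. The $r$th derivative of $(1-s^2)^r$ is $\pm2^rr!$ times a Legendre polynomial, and is therefore bounded by $2^rr!$ on $[-1,1]$. Integrating by parts $r$ times and using the sign condition, we get

$$\int_{-1}^1|F^{(r)}(s)|(1-s^2)^r\,ds\le2^{r+1}r!.$$

For $|s|\le1/32$, we have $1-s^2\ge3/4$. On that interval, $F$ therefore differs from its Taylor polynomial of degree $r-1$ by at most

$$\frac{32^{1-r}}{(r-1)!}\,2^{r+1}r!\,(4/3)^r=64r\,12^{-r}.$$

It follows that the interpolatory rule with $r$ equally spaced nodes on $[t_0-h/32,t_0+h/32]$ has error at most $2^r\cdot64r\,12^{-r}\le2^{6-r}$ per unit length.

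Divide each interval $[2^{-j-1},2^{-j}]$, $1\le j\le k+2$, into 32 equal parts, and do the same with their reflections about $1/2$. Each part remains inside $(0,1)$ when it is dilated by a factor of 32 about its center. We apply the above rule on each part. The two end intervals that are omitted have total length $2^{-k-2}$. Q.E.D.

LEMMA 3.2. *Fix $n$. Given $k$ and a formula for the graph of a function $f:[0,1]^n\to[-1,1]$, one can compute $\int f$ within $2^{-k}$ in time polynomial in $k$ and the length of the formula.*

*Proof.* We use induction on $n$. For $n=0$, bisection suffices. For $n\ge1$, write the points of the graph as $(x,t,v)$, with $x\in[0,1]^{n-1}$ and $v=f(x,t)$. Let $r,t_j,\omega_j$ be given by Lemma 3.1, for accuracy $2^{-k-1}$.

Let $\mathcal Q$ consist of the polynomials in the formula and all of their derivatives with respect to $v$. At every point of the graph, some $Q\in\mathcal Q$ satisfies $Q=0$ and $Q_v\ne0$. Indeed, some polynomial in the formula must vanish there without vanishing identically in $v$, since otherwise the formula would also hold for nearby values of $v$. We differentiate that polynomial until the root is simple.

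Along a continuous branch of $Q=0$ on which $Q_v\neq0$, the function $f(x,\cdot)$ is analytic. Its $j$th derivative is $N_j/Q_v^{2j-1}$, where $N_1=-Q_t$ and

$$N_{j+1}=Q_v(Q_v\partial_tN_j-Q_t\partial_vN_j)-(2j-1)N_j(Q_vQ_{vt}-Q_tQ_{vv}).$$

The degree and the coefficient length of $N_r$ are polynomially bounded.

We say that $t\in(0,1)$ is *regular* for $x$ if there exist $Q\in\mathcal Q$ and an open interval around $t$ on which $f(x,\cdot)$ is continuous and on which, along the graph, $Q=0$, $Q_v\ne0$, and the sign of $N_rQ_v$ is constant. Let $E(x)$ be the set of the other points of $[0,1]$. For each $Q$ and each of the three signs, the conditions on $Q$, $Q_v$, and $N_rQ_v$ define a semialgebraic subset of $[0,1]$, and these subsets cover $[0,1]$. Thus, $E(x)$ contains only $0$, $1$, boundary points of these subsets, and discontinuities of $f(x,\cdot)$. In particular, it is finite. Between consecutive points of $E(x)$, the function $f(x,\cdot)$ is analytic and its $r$th derivative has constant sign.

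For each $Q$ and each sign, regularity is expressed with a bounded number of variables. We can therefore compute a formula for $\{(x,t):t\in E(x)\}$ in polynomial time. Close the polynomials of this formula under differentiation with respect to $t$, and list their sign vectors $\sigma$. Each sign vector determines membership in $E(x)$. By Thom's lemma and the finiteness of $E(x)$, distinct points of $E(x)$ have distinct sign vectors.

Let $a_\sigma(x)$ be the point of $E(x)\setminus\{1\}$ with sign vector $\sigma$, and let $b_\sigma(x)$ be the next point of $E(x)$. If there is no point with sign vector $\sigma$, set both equal to $0$. Define

$$f_{\sigma j}(x)=(b_\sigma(x)-a_\sigma(x))\,f\bigl(x,\;a_\sigma(x)+t_j(b_\sigma(x)-a_\sigma(x))\bigr).$$

By Lemma 3.1,

$$\Bigl|\int_0^1f(x,t)\,dt-\sum_{\sigma,j}\omega_jf_{\sigma j}(x)\Bigr|\le2^{-k-1},\qquad\forall x.$$

There are polynomially many functions $f_{\sigma j}$, and each is bounded by $1$. The graph of each is defined with a bounded number of variables, so that a formula for it can be computed in polynomial time. We integrate each of them, by the induction hypothesis, within $2^{-k-1}/\sum_{\sigma,j}|\omega_j|$. Q.E.D.

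LEMMA 3.3. *Given positive integers $R$ and $k\ge\log_2R$, one can compute, in time polynomial in $R+k+B(Ck)$, an integer $r=O(k)$, a partition of $[-R,R]$ into intervals, and a semialgebraic function $p(y,z)$ with bounded support, with the following properties. For each $y$, $p(y,\cdot)$ is a polynomial of degree less than $r$ on each interval. Furthermore, for all $|z|\le R$,*

$$p(\cdot,z)\ge0,\qquad\int p(y,z)\,dy\le1,\qquad\int|p(y,z)-\varphi(y-z)|\,dy\le2^{-k}.$$

*Proof.* Let $\tau$ be the triangular density on $[-h,h]$, and let $\bar\varphi=\varphi*\tau$. By (2.2) and Assumption 2.1(a), we can choose $h=2^{-O(k)}$ and $Y=2^{O(k)}$ so that

$$\int|\bar\varphi(y-z)\mathbf 1_{|y|\le Y}-\varphi(y-z)|\,dy\le2^{-k-2},\qquad\forall |z|\le R.$$

Let $\eta=2^{-k-5}/Y$. Choose $r=O(k)$ with $1/(h\,r!)\le\eta/2$, and then $k'=O(k)$ with $2^{r+2-k'}/h\le\eta$. The function $\psi=\varphi_{k'}*\tau$ is piecewise polynomial and can be computed exactly. It satisfies $|\psi-\bar\varphi|\le2^{-k'}/h\le\eta$.

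We have $\hat\tau\ge0$ and $(2\pi)^{-1}\int\hat\tau=1/h$. Splitting the inversion integral for $\bar\varphi$ at $|\xi|=B(k')$, we obtain a decomposition $\psi=\psi_0+\psi_1$ with

$$|\psi_0^{(r)}|\le B(k')^r/h,\qquad|\psi_1|\le2^{1-k'}/h.$$

Partition $[-R,R]$ into equal intervals. On each one, interpolate $z\mapsto\psi(y-z)$ at $r$ equally spaced points, and call the result $\tilde p(y,z)$. If the intervals have length at most $1/B(k')$, then

$$|\tilde p(y,z)-\psi(y-z)|\le\frac1{h\,r!}+2^r\,\frac{2^{1-k'}}h\le\eta,\qquad\forall y,\ \forall|z|\le R.$$

The bound $|\tilde p(y,z)-\psi(y-z)|\le\eta$ can be tested by quantifier elimination. Thus, we do not need to know $B(k')$: we double the number of intervals until the test succeeds.

The function $(\tilde p+2\eta)\mathbf 1_{|y|\le Y}$ is nonnegative. Its $L_1$ distance from $\varphi(y-z)$ is at most $2^{-k-2}+8Y\eta=2^{-k-1}$. We obtain $p$ by dividing it by $1+2^{-k-1}$. Q.E.D.

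We now complete the proof of the theorem. Apply Lemma 3.3 with $k=2\kappa+\lceil\log_2 2n\rceil$, and define

$$(\tilde AJ)(j,z)=\int J(j,y)\prod_{l=1}^np(y_l,z_l)\,dy.$$

Let $\tilde J$ be the fixed point of $S\tilde A$. The kernels of $A$ and $\tilde A$ differ by at most $n2^{-k}$ in $L_1$, so that

$$\|\tilde J-J^*\|_\infty\le\frac{n2^{-k}}{(1-\alpha)^2}\le\frac\varepsilon2. \tag{3.1}$$

Let $\mathcal W$ be the space of functions on $I\times[-R,R]^n$ that, for each mode and on each cell of the product partition, are polynomials of degree less than $r$ in each variable. As coordinates on $\mathcal W$, we use the values of these polynomials at the interpolation nodes. The dimension of $\mathcal W$ is polynomial in $L+B(C\kappa)$.

The operator $F=\tilde AS$ takes values in $\mathcal W$. It is monotone and concave, and it is a contraction of modulus $\alpha$. Its fixed point is $\tilde W=\tilde A\tilde J$, whose coordinates are bounded by $1/(1-\alpha)$. For $W\in\mathcal W$, and for the state $(i,x)$ specified in the instance, let

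$$e(W)=\max\{0,\ \sup(W-FW)\},\qquad\Phi(W)=\frac{\alpha\,e(W)}{1-\alpha}-(SW)(i,x).$$

The function $\Phi$ is convex. With $W'=W-e(W)/(1-\alpha)$, we have

$$FW'\ge FW-\frac{\alpha\,e(W)}{1-\alpha}\ge W'.$$

Iterating $F$, we obtain

$$W-\frac{e(W)}{1-\alpha}\le\tilde W. \tag{3.2}$$

Applying $S$ to both sides shows that $\Phi(W)\ge-\tilde J(i,x)$ for every $W$. Equality holds at $W=\tilde W$.

It remains to evaluate $\Phi$ at a rational $W$, to any number of digits, in polynomial time. A formula for the graph of $SW$ is obtained by quantifier elimination. Each coordinate of $FW$ is the integral, over a box, of the product of $SW$ and a piecewise polynomial function. After scaling, it is computed by Lemma 3.2. The supremum in $e(W)$ and the value $(SW)(i,x)$ are then found by bisection and quantifier elimination.

We minimize $\Phi$ over the cube of half-width $1+1/(1-\alpha)$, using the theorem of Grötschel *et al.* (1988), and evaluate it at the resulting point. This gives $\tilde J(i,x)$ within $\varepsilon/2$, and the result follows from (3.1). Q.E.D.

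## 4. Lower Bounds

We call an instance *simple* if $\alpha=1/2$ and all the polynomials in its formulas have degree at most one. We say that $\varphi$ has *light tails* if $\int_{|w|>t}\varphi\le C\exp(-t^c)$ for all $t>0$. Both of the following theorems hold for simple instances. If $\varphi$ has light tails, they hold for simple instances with a single mode.

THEOREM 4.1 (PSPACE-hardness). *Let Assumption 2.1 hold and let $n\ge2$. Suppose that $B(k)\ge2^{k^\beta}$ for some $\beta>0$ and all large $k$. Then $\mathcal P_{\varphi,n}$ is PSPACE-hard under polynomial time Turing reductions.*

THEOREM 4.2 (lower bound in terms of the bandwidth). *Let Assumption 2.1 hold and let $n\ge2$. Suppose that one of the following is true:*

(i) *$\log B(k)/\log k\to\infty$, and ETH holds;*

(ii) *$B$ is not bounded by a polynomial, and almost-everywhere ETH holds.*

*Then, for every $q\ge1$, there exists some $c>0$ such that no algorithm solves $\mathcal P_{\varphi,n}$ in time $O(L^qB(c\kappa)^c)$.*

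The function $B$ is bounded by a polynomial exactly when $\hat\varphi$ decays like the exponential of a power. Theorems 3.1 and 4.2 therefore have the following consequence.

COROLLARY 4.3. *Let Assumption 2.1 and almost-everywhere ETH hold, and let $n\ge2$. Then $\mathcal P_{\varphi,n}$ is solvable in polynomial time if and only if $|\hat\varphi(\xi)|=O(\exp(-|\xi|^\beta))$ for some $\beta>0$.*

The idea of the proofs is to store a large integer in the fine digits of the state, even though the disturbance has unit size. Suppose that $\hat\varphi$ is not too small at a high frequency $\xi$. A high-order difference of $\varphi$, with step close to $\pi/\xi$, retains this frequency and is concentrated near $\Sigma$. It therefore acts as a very narrow, although weak and oscillating, disturbance.

There are two obstacles. First, a difference has negative weights and an expectation does not. We realize the difference by slightly rearranging a nearly uniform random variable, which is extracted from the second component of the disturbance. Second, an oscillating factor turns a minimum into a maximum wherever the factor is negative. We handle this by subtracting two minima from each other.

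We reduce from subset-sum games, which are a familiar source of PSPACE-hardness (Travers, 2006; Haase and Kiefer, 2015). A *game* has $N\ge1$ stages, an integer bound $H\ge1$, and an integer target $a^*\in[0,H]$. Stage $t$, for $0\le t<N$, has a nonempty finite set $U_t$ of nonnegative integers, and $\sum_t\max U_t\le H$. Each stage is existential or universal, and a universal stage has at most two elements. For integer $a$, let $v_N(a)=\mathbf 1_{a=a^*}$ and

$$v_t(a)=\max_{h\in U_t}v_{t+1}(a+h)\quad\text{or}\quad v_t(a)=\min_{h\in U_t}v_{t+1}(a+h),$$

according to whether stage $t$ is existential or universal. The *value* of the game is $v_0(0)$. Note that $v_t(a)\in\{0,1\}$, and that $v_t(a)=0$ for $|a|>H$. Since $\min\{v,v'\}=v+v'-\max\{v,v'\}$, every stage can be written in the form

$$v_t(a)=\sum_{l=1}^3c_{tl}\max_{h\in U_{tl}}v_{t+1}(a+h),\qquad c_{tl}\in\{-1,0,1\},\quad\emptyset\ne U_{tl}\subset U_t. \tag{4.1}$$

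LEMMA 4.1. *Let Assumption 2.1 hold and let $n\ge2$. There exist a constant $C$ and a procedure with the following properties. Given a game and an integer $k\ge2$, it runs in time polynomial in $k$ and the length of the game. It asks for the answers to $O(k)$ simple instances of $\mathcal P_{\varphi,n}$, each with $\kappa\le CN^2k$, and outputs a bit. The bit is $0$ if the value of the game is $0$. The bit is $1$ if the value is $1$ and*

$$B(k)\ge(2^NHk)^C. \tag{4.2}$$

*If $\varphi$ has light tails, the instances can be taken to have a single mode.*

*Proof.* Let $C_1\ge4$ be an integer constant, to be chosen later, and set

$$\gamma=\frac1{K(4H+1)},\qquad\rho=\frac\gamma{20N},\qquad R=3KN+4,\qquad\theta=2^{-C_1Nk}.$$

We carry out the construction below for every power of two $\delta$ that satisfies

$$2^{-C_0k}\le\delta\le2^{-C_1N}\left(\frac\rho{Kk}\right)^K, \tag{4.3}$$

where $C_0$ is the constant in (2.3). There are $O(k)$ such values. Note that $k\delta\le\rho$.

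*A narrow kernel.* In this proof, $A$ acts on bounded functions of one variable, by $(AV)(z)=\int V(z+w)\varphi(w)\,dw$. We also define

$$(DV)(z)=\frac{V(z+\delta)-V(z)}2,\qquad(MV)(z)=\frac1\delta\int_0^\delta V(z+w)\,dw.$$

These three operators commute with each other and with translations, and have norm at most $1$. We have $(D^kAV)(z)=\int V(z+w)\Psi(w)\,dw$, where

$$\Psi(w)=2^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\varphi(w-j\delta).$$

If $d(w)\ge2\rho$, then $\Psi(w)$ is $(-\delta/2)^k$ times an average of $\varphi^{(k)}$ over $[w-k\delta,w]$, with weights that do not depend on $w$. Assumption 2.1(b) and (4.3) give

$$\int_{d(w)\ge2\rho}|\Psi|\le\bigl(\delta(Kk/\rho)^K\bigr)^k\le\theta.$$

Let $\Psi_0=\Psi\mathbf 1_{d(w)<2\rho}$, and let $(\Lambda V)(z)=\int V(z+w)\Psi_0(w)\,dw$. Then $\Lambda$ commutes with the other operators, and

$$\|\Lambda\|\le1,\qquad\|D^kA-\Lambda\|\le\theta. \tag{4.4}$$

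Define functions $\chi_t$ and $X_t$ by

$$\chi_N=\Lambda\mathbf 1_{[0,\delta)},\qquad\chi_t=\tfrac16M\Lambda^2\chi_{t+1},\qquad X_t(s)=\sum_av_t(a)\chi_t(s-\gamma a).$$

Each application of $\Lambda$ shifts a support by the elements of $-\Sigma$ and widens it by at most $2\rho$. Thus, $\chi_t$ is supported within distance

$$2\rho(2N+1)+(N+1)\delta\le8N\rho<\gamma/2$$

of $K^{-1}\mathbb Z\cap[-(2N+1)K,(2N+1)K]$. By the choice of $\gamma$, the translates $\chi_t(\cdot-\gamma a)$, for $|a|\le2H$, have disjoint supports. In particular, $|X_t|\le1$. Also, $X_t$ vanishes outside $[-R+3,R-3]$. We can view $X_t$ as a table of the values $v_t(a)$, each multiplied by the same unknown profile $\chi_t$.

*The profile is not too small.* Suppose that (4.2) holds, with $C$ large enough in terms of $C_1$. Let $\xi=B(k)$, so that $|\hat\varphi(\xi)|\ge2^{-k}$. The power of two $\delta$ for which $\pi/2<\xi\delta\le\pi$ satisfies (4.3). For this $\delta$,

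$$|\hat\Psi_0(\xi)|\ge|\sin(\xi\delta/2)|^k\,|\hat\varphi(\xi)|-\theta\ge2^{-3k/2}-2^{-4k}\ge2^{-2k}.$$

At the frequency $\xi$, the multiplier of $M$ has modulus at least $1/2$, and the transform of $\mathbf 1_{[0,\delta)}$ has modulus at least $\delta/2$. Therefore,

$$|\hat\chi_0(\xi)|\ge12^{-N}\,2^{-2k(2N+1)}\,\delta/2.$$

Since $\chi_0$ is supported in $[-R,R]$ and $\delta\ge2^{-C_0k}$, we conclude that

$$\|\chi_0\|_\infty\ge\mu,\qquad\text{where }\mu=2^{-C_2Nk}, \tag{4.5}$$

for an integer constant $C_2$ that does not depend on $C_1$.

*Negative weights.* For $\sigma\in\{-1,0,1\}$, consider the density that equals

$$1+\sigma(-1)^j\binom{2k}j4^{-k}$$

on $[j\delta,(j+1)\delta)$, for $0\le j\le2k$, and equals $1$ elsewhere. It is positive, and its integral over $[0,(2k+1)\delta]$ is the length of that interval. Let $\pi_\sigma$ be the increasing piecewise linear bijection of $\Re$ that is the identity outside this interval and carries Lebesgue measure to the measure with this density. For every bounded Borel function $G$ and every $|s|\le R-1$, we have

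$$\int_{-R}^R\bigl[G(s+\pi_\sigma(\zeta-s))-G(\zeta)\bigr]\,d\zeta=\sigma\delta\,(MD^{2k}G)(s). \tag{4.6}$$

The integrand vanishes outside an interval of length $(2k+1)\delta$.

Fix a rational $w^\circ\notin\Sigma$ with $\varphi(w^\circ)>0$. The density $\varphi$ is Lipschitz near $w^\circ$. Thus, if $C_1$ is large enough, we have $\varphi=\varphi(w^\circ)(1+O(\theta))$ on $[w^\circ,w^\circ+6\theta)$. We divide this interval into six equal parts, labeled by the pairs $(l,\pm)$ with $l\in\{1,2,3\}$.

*The instance.* We write $s$ for the first coordinate of the state and $z$ for the first coordinate of the drift. All other coordinates of the drift are zero. Hence, after each transition, $x_2$ is a fresh sample from $\varphi$. Costs are zero, and $z=0$, unless stated otherwise. There is an absorbing mode $\partial$, whose only option leads back to $\partial$. The remaining modes are as follows, with $\sigma\in\{-1,0,1\}$.

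(a) In mode $\langle N,\sigma\rangle$, the only option has cost $\sigma(D^k\mathbf 1_{[0,\delta)})(s-\gamma a^*)$ and leads to $\partial$.

(b) In mode $[t,l,\pm]$, for $t<N$, one option leads to $\langle t+1,0\rangle$. If $|s|\le R-1$, there is also, for each $h\in U_{tl}$, an option that leads to $\langle t+1,\pm1\rangle$ with $z=s+\gamma h$.

(c) In mode $\langle t,\sigma\rangle$, for $t<N$, there is only one option. If $x_2\notin[w^\circ,w^\circ+6\theta)$, it leads to $\partial$. If $x_2$ lies in the part labeled $(l,\pm)$, let $\zeta$ be the image of $x_2$ under the increasing affine map of that part onto $[-R,R)$. The option then leads to $[t,l,\pm]$, with

$$z=s+\pi_{\pm\sigma c_{tl}}(\zeta-s)\quad\text{if }|s|\le R-1,\qquad z=\zeta\quad\text{otherwise}.$$

(d) In mode $o_0$, the only option leads to $\langle0,0\rangle$. In mode $o_1$, the options lead to $\langle0,1\rangle$ or $\langle0,-1\rangle$, with any $z\in[-R,R]$ within distance $\gamma/2$ of $K^{-1}\mathbb Z$.

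We take $\alpha=1/2$. This is a simple instance of polynomial length.

*The optimal cost.* Let $\bar J_{t,\sigma}(s)$ be the expectation of $J^*$ in mode $\langle t,\sigma\rangle$, with first coordinate $s$ and with $x_2$ distributed according to $\varphi$. Let $G_{t,\sigma}=A\bar J_{t,\sigma}$. This is the expected optimal cost after a transition into $\langle t,\sigma\rangle$, as a function of the drift. Define

$$\lambda_t=\bigl(3\alpha^2\theta\delta\,\varphi(w^\circ)/R\bigr)^{N-t},\qquad e_t=C_3(N+1-t)k\theta,$$

where $C_3\ge1$ is a constant that does not depend on $C_1$ and is determined by the estimates below. We choose $C_1$ so large that

$$e_0\le2^{-N-3}\mu. \tag{4.7}$$

We claim that there are numbers $b_t$, independent of $\sigma$, such that

$$\|G_{t,\sigma}-b_t-\sigma\lambda_tX_t\|_\infty\le|\sigma|\,\lambda_te_t. \tag{4.8}$$

For $t=N$, this follows from (4.4), with $b_N=0$. Suppose that it holds for $t+1$, and let

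$$V_l^\pm(s)=\min\Bigl\{0,\ \min_{h\in U_{tl}}\pm X_{t+1}(s+\gamma h)\Bigr\}.$$

These functions vanish for $|s|>R-1$. By (b) and the induction hypothesis, the optimal cost in mode $[t,l,\pm]$ depends only on $s$ and has the form

$$\alpha b_{t+1}+\alpha\lambda_{t+1}\tilde V_l^\pm(s),\qquad\|\tilde V_l^\pm-V_l^\pm\|_\infty\le e_{t+1}.$$

In particular, $|\tilde V_l^\pm|\le2$.

We have $X_{t+1}(s+\gamma h)=\sum_av_{t+1}(a+h)\chi_{t+1}(s-\gamma a)$, where only $|a|\le2H$ can contribute. At any given $s$, at most one of these translates of $\chi_{t+1}$ is nonzero. Denote its value by $\chi$, and let $v=\max_{h\in U_{tl}}v_{t+1}(a+h)\ge0$ for the corresponding $a$. If $\chi>0$, then $V_l^+(s)=0$ and $V_l^-(s)=-v\chi$. If $\chi<0$, then $V_l^+(s)=v\chi$ and $V_l^-(s)=0$. In both cases, $V_l^+(s)-V_l^-(s)=v\chi$. Using (4.1), we obtain

$$Y_t:=\sum_{l=1}^3c_{tl}(V_l^+-V_l^-)=\sum_av_t(a)\chi_{t+1}(\cdot-\gamma a). \tag{4.9}$$

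Thus, $|Y_t|\le1$ and $X_t=\frac16M\Lambda^2Y_t$.

We now turn to mode $\langle t,\sigma\rangle$. Let $b_t$ be the value that $\bar J_{t,\sigma}(s)$ would have if the drift in (c) were always $z=\zeta$. This value does not depend on $s$ or $\sigma$. It is the actual value when $\sigma=0$ or $|s|>R-1$. On each of the six parts, $\zeta$ has (subprobability) density $\theta\varphi(w^\circ)(1+O(\theta))/(2R)$. For $|s|\le R-1$, we apply (4.6) with $G=A\tilde V_l^\pm$ and obtain

$$\bar J_{t,\sigma}(s)-b_t=\alpha^2\lambda_{t+1}\frac{\theta\varphi(w^\circ)}{2R}\sum_{l,\pm}\Bigl[\pm\sigma c_{tl}\,\delta\,(MD^{2k}A\tilde V_l^\pm)(s)+O(k\delta\theta)\Bigr].$$

By (4.9), the function $(\bar J_{t,\sigma}-b_t)/\lambda_t$ is therefore uniformly within $e_{t+1}+O(k\theta)$ of

$$\frac\sigma6\,\mathbf 1_{|s|\le R-1}\,MD^{2k}AY_t.$$

By (4.4), we can replace $MD^{2k}AY_t$ by $MD^k\Lambda Y_t$, with an error of at most $\theta$. The latter function vanishes outside $[-R+1,R-1]$, so the indicator can then be dropped. We apply $A$ and use (4.4) once more:

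$$\Bigl\|\tfrac16AMD^k\Lambda Y_t-X_t\Bigr\|_\infty=\tfrac16\bigl\|M\Lambda(D^kA-\Lambda)Y_t\bigr\|_\infty\le\theta.$$

The total error is at most $e_{t+1}+O(k\theta)$, which is at most $e_t$ for a suitable $C_3$. This proves (4.8).

*Reading the answer.* The drifts allowed in mode $o_1$ cover the support of $\chi_0$, and for these drifts $X_0(z)=v_0(0)\chi_0(z)$. Both signs are available. Thus, (4.8) gives

$$\Bigl|J^*(o_0,0)-J^*(o_1,0)-\tfrac12\lambda_0v_0(0)\|\chi_0\|_\infty\Bigr|\le\tfrac12\lambda_0e_0. \tag{4.10}$$

Using a fixed rational number between $\varphi(w^\circ)/2$ and $\varphi(w^\circ)$, we compute a rational $\lambda$ such that $\lambda\le\lambda_0\le2^N\lambda$. If the value of the game is $0$, then (4.7) and (4.10) show that $J^*(o_0,0)-J^*(o_1,0)\le\lambda\mu/16$, for every $\delta$. If the value is $1$ and (4.2) holds, then (4.5) shows that this difference is at least $7\lambda\mu/16$, for some $\delta$.

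The procedure asks for both costs with accuracy $\varepsilon=\lambda\mu/32$. It outputs $1$ if the computed difference exceeds $\lambda\mu/4$ for some $\delta$, and $0$ otherwise. Since $\lambda\mu\ge2^{-O(N^2k)}$, we have $\kappa=O(N^2k)$.

*Removing the modes.* Suppose that $\varphi$ has light tails. Choose an integer $\Delta$, polynomial in $N$ and $k$, such that $\eta=\Pr(|w_1|\ge\Delta-R)\le\varepsilon/8$. Number the modes. We represent mode $i$ by the strip $(2i-1)\Delta\le x_1<(2i+1)\Delta$, with the first coordinates of states and drifts translated by $2i\Delta$. States outside all of the strips have the option of mode $\partial$.

Transfer $J^*$ to the strips, and extend it by zero. Since $|J^*|\le2$, the resulting function satisfies the new Bellman equation within $2\eta$. It is therefore within $4\eta\le\varepsilon/2$ of the new optimal cost. It suffices to solve the new instance with accuracy $\varepsilon/2$. Its length is still polynomial, and we still have $\kappa=O(N^2k)$. Q.E.D.

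*Proof of Theorem* 4.1. Deciding the truth of a quantified 3-CNF formula is PSPACE-complete (Stockmeyer and Meyer, 1973). Consider such a formula with $\nu$ clauses. To each literal, assign the sum of $6^{j-1}$ over the clauses $j$ that contain it. Each variable, in the order of quantification, gives a stage with the same quantifier, whose set consists of the numbers of its two literals. Then each clause $j$ gives an existential stage with the set $\{0,6^{j-1},2\cdot6^{j-1}\}$. Let $a^*=3\sum_j6^{j-1}$ and $H=6^\nu$.

No carries occur in base 6, and digit $j$ can be brought to 3 exactly when clause $j$ is satisfied. Hence, the game has value $1$ exactly when the formula is true. By the assumption on $B$, inequality (4.2) holds for a value of $k$ that is a fixed polynomial in $N+\nu$. The result follows from Lemma 4.1. Q.E.D.

*Proof of Theorem* 4.2. Let $N$ be a large fixed integer, to be chosen in terms of $q$ and the constant $s_0$ of the hypothesis. Constants in the $O(\cdot)$ notation below do not depend on $N$ or $q$, and the estimates hold when $\nu$ is large enough.

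Given a 3-CNF formula with $\nu$ clauses, form the game of the preceding proof, with all stages existential. It has at most $4\nu$ stages, each with at most three elements. Divide the stages into $N$ consecutive groups of nearly equal size, and replace each group by one stage whose set is the sum of the sets in the group. The new game has the same value, has $H=6^\nu$, and has length $2^{O(\nu/N)}$.

For every $k\le2^{\nu/N}$, the instances produced by Lemma 4.1 have length $2^{O(\nu/N)}$. Moreover, the right-hand side of (4.2) is at most $2^{C_4\nu}$, for a constant $C_4$. Call $\nu$ *good* if

$$B(\lfloor2^{\nu/N}\rfloor)\ge2^{C_4\nu}.$$

In case (i), every large $\nu$ is good. In case (ii), infinitely many $\nu$ are good, since otherwise the monotone function $B$ would be bounded by a polynomial.

Let $C\ge1$ be the constant of Lemma 4.1, and let $c=1/(2CN^2)$. Suppose that some algorithm solves $\mathcal P_{\varphi,n}$ in time $O(L^qB(c\kappa)^c)$. For a large good $\nu$, let $k^*$ be the least integer with $B(k^*)\ge2^{C_4\nu}$. Then $2\le k^*\le2^{\nu/N}$. The instances produced for $k=k^*$ satisfy

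$$B(c\kappa)\le B(k^*/2)\le B(k^*-1)<2^{C_4\nu}.$$

Thus, the algorithm solves each of them in time $2^{O(q\nu/N)}$.

We run the procedure of Lemma 4.1 for every $k$ with $2\le k\le2^{\nu/N}$, and abandon any run in which the algorithm exceeds this time. We declare the formula satisfiable if some completed run outputs $1$. An unsatisfiable formula is never accepted. If $\nu$ is large and good, a satisfiable formula is accepted by the run with $k=k^*$. The total time is $2^{O(q\nu/N)}$, which is less than $2^{s_0\nu}$ when $N$ is large enough. This contradicts the hypothesis in either case. Q.E.D.

### Remarks

1. Theorem 3.1 also yields a solution for all states at once. By (3.2), each coordinate of $\tilde W$ is the maximum over $W$ of the same coordinate of $W-e(W)/(1-\alpha)$, and this is a concave function of $W$. Thus, $\tilde W$ can be computed to the accuracy needed, within a time bound of the same form. The result is a piecewise polynomial function $W$ with $\|SW-J^*\|_\infty\le\varepsilon$. Nearly optimal decisions are then obtained from the one-step minimization in (2.1).

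2. The lower bounds also apply to finding a nearly optimal first decision. Add a mode that offers the options of both $o_0$ and $o_1$, with the option of $o_0$ having cost $-\lambda\mu/4$. By (4.8), any option whose expected cost is within $\lambda\mu/8$ of the optimum supplies the bit that the procedure needs.

3. The instances with modes in Lemma 4.1 reach $\partial$ after at most $2N+2$ transitions. Hence, the lower bounds also hold for finite horizon problems with time-varying data and finitely many modes, with no condition on the tails beyond Assumption 2.1.

## 5. Discussion

For $n\ge2$, the results can be read directly from the table in Section 2. The densities in the first two rows give problems that are solvable in time polynomial in the description of the model, $R$, $\log(1/\varepsilon)$, and $\log(1/(1-\alpha))$. Those in the last two rows give PSPACE-hard problems. Under ETH, and apart from factors polynomial in $L$, the lognormal density requires time $2^{\Theta(\sqrt\kappa)}$. The densities in the last row require time $2^{\Theta(\kappa)}$, which is a power of $R/((1-\alpha)\varepsilon)$.

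The last row is the regime of Chow and Tsitsiklis (1989). It shows that a cost that grows as a power of $1/\varepsilon$ is not an artifact of the oracle. The length $1/B(k)$ plays the role of the width of their pyramids: it is the finest scale at which the model can influence $k$ digits of the optimal cost. Their adversary hides information at that scale, whereas our reduction makes the system compute there.

The classification concerns the limit of high accuracy. Truncating a Gaussian density far out in its tails turns a polynomial problem into a PSPACE-hard one, but the difference appears only at accuracies comparable to the discarded probability, or finer. The bounds in terms of $B$ reflect this.

Several questions remain open.

(a) We have not determined how the exponents depend on the dimension. The exponent in Theorem 3.1 grows rapidly with $n$, because of repeated quantifier elimination, and the algorithm is not intended for practical use.

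(b) The lower bounds use a second coordinate as a source of randomness. They say nothing about $n=1$.

(c) For heavy-tailed densities, such as the lognormal and Pareto, the lower bounds use modes. We do not know whether a single mode suffices.

(d) Assumption 2.1(b) confines the high frequencies of $\varphi$ to a neighborhood of finitely many points. Theorem 3.1 uses it only through (2.2), but the lower bounds depend on it in an essential way. Densities with infinitely many singular points are not classified here.
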